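\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Ehat}{\widehat{\sE}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Learning from Multiple Corrupted Sources:\\ A Proof by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scott and Zhang bound the generalization error of a weighted sum of noise-corrected empirical risks, uniformly over a ball in a reproducing kernel Hilbert space. Their proof combines McDiarmid's inequality, symmetrization, a contraction lemma and an estimate of Rademacher complexity. We replace these four results by one short induction on the number of observations. It uses the parallelogram law and Hoeffding's lemma, and no randomness other than the data. We obtain their main theorem with the same constant and without its restriction on the radius of the ball. We also correct an auxiliary inequality of theirs, and describe the consequences for learning from label proportions.
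\end{abstract}

\section{INTRODUCTION}

Suppose that a binary classifier is to be learned from several independent samples, each with its own size and its own rates of label noise. \citet{sz19} correct the loss separately on each sample and take a weighted average of the resulting empirical risks. Their main theorem (their Theorem 2) bounds the distance between this average and the clean risk, uniformly over a ball of kernel predictors. The bound then indicates how to choose the weights.

We give a direct proof of that theorem. The idea is to prove more. We add an arbitrary linear term $\ip{f}{u}$ to the deviation of the predictor $f$, and bound the supremum over $f$ for every fixed $u$. The stronger statement can be proved by induction, because the last observation can be removed at the price of moving $u$ to $u+v$ or $u-v$ for a short vector $v$. When no observations are left, the supremum is a multiple of $\|u\|$.

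\subsection{Related Work and Contributions}

The corrected losses are due to \citet{natarajan18}, and \citet{rooyen18} studied multiple sources with fixed weights. The proof of \citet{sz19} is a weighted version of the standard argument for Lipschitz losses \citep{bartlett02,meir03}, which has four stages. McDiarmid's inequality compares the supremum with its mean. A ghost sample and random signs bound the mean by a Rademacher complexity. A contraction lemma removes the loss. A second moment calculation handles the kernel class. This is the simplest earlier proof known to us. The sequels \citep{sz20,zws22} also rely on Rademacher complexity, as does the recent exposition of such bounds by \citet{bandeira26}.

We borrow three devices. The exchange of two predictors in \eqref{eq:swap} comes from the proof of the contraction lemma \citep{ledoux91,meir03,maurer16}. The conditional use of Hoeffding's lemma comes from the method of bounded differences \citep{hoeffding63,mcdiarmid89}. Square-root potentials of the kind in \eqref{eq:V} appear in online linear optimization \citep{rakhlin12}, and induction on such a potential is the idea of Burkholder's method; see \citet{foster18}. Our contribution is to run this induction directly on the nonlinear, unsymmetrized empirical process. We have not seen that argument elsewhere.

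Theorems \ref{thm:common} and \ref{thm:priors} below contain Theorems 2 and 3 of \citet{sz19}, with the same constants and weaker hypotheses. Those authors derive their bounds from a master theorem (their Theorem 10), whose concentration term can be too small when a corrected loss takes negative values. We give a counterexample and prove a corrected version. The error also affects their application to learning from label proportions (LLP), where we recover the printed constant only in part.

\subsection{Notation and Terminology}

By a \emph{loss} we mean any function $g:\R\times\{-1,1\}\to\R$, possibly with negative values. It is \emph{$L$-Lipschitz} if $g(\cdot,1)$ and $g(\cdot,-1)$ both are. The letter $\ell$ is reserved for an $L$-Lipschitz margin loss, so that $\ell(t,y)=\varphi(yt)$ with $\varphi\ge0$.

Let $k$ be a symmetric positive definite kernel on the feature space $\sX$, bounded by $K$ in the sense that $\sqrt{k(x,x)}\le K$ for all $x$. Let $\sH$ be its reproducing kernel Hilbert space, and let $B=\{f\in\sH:\|f\|\le R\}$. Since $f(x)=\ip{f}{k(\cdot,x)}$, we have $|f(x)|\le KR$ on $B$. To make suprema measurable we adopt the usual convention that $k$ is measurable and $\sH$ is separable. (Without separability, the proofs apply to every countable subset of $B$.)

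We write $\Delta^N$ for the set of probability vectors in $\R^N$. For $0<\delta\le1$, put
\[
\eta=\sqrt{\frac{\log(2/\delta)}{2}}.
\]
If $\delta\le\frac14$ then $1+\eta\le2\eta$, because $\log 8>2$.

\subsection{Outline}

The bounds for multiple sources are stated in Sec.~\ref{sec:mult}, and those for LLP in Sec.~\ref{sec:llp}. Sec.~\ref{sec:disc} compares the new proof with the standard one. All proofs are in Sec.~\ref{sec:proofs}, which begins with the induction.

\section{LEARNING FROM MULTIPLE CORRUPTED SOURCES}
\label{sec:mult}

We recall loss correction for one source and then state the two bounds for several sources.

\subsection{A Single Corrupted Source}

Let $(X,Y)\sim P$ take values in $\sX\times\{-1,1\}$, and let $\rho=(\rho^+,\rho^-)$ be nonnegative with $\rho^++\rho^-<1$. Given $X$ and $Y=y$, the noisy label $\Yt$ equals $-y$ with probability $\rho^y$, and $y$ otherwise. Denote the law of $(X,\Yt)$ by $P^\rho$. The correction of a loss $g$ is
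\begin{equation}
\label{eq:corr}
g^\rho(t,y)=\frac{(1-\rho^{-y})\,g(t,y)-\rho^{y}\,g(t,-y)}{1-\rho^+-\rho^-}.
\end{equation}

\begin{lemma}[\citealp{natarajan18}]
\label{lem:unbiased}
If $g$ is a Lipschitz loss and $f\in B$, then $\E\,g^\rho(f(X),\Yt)=\E\,g(f(X),Y)$.
\end{lemma}

Indeed, \eqref{eq:corr} gives $(1-\rho^y)g^\rho(t,y)+\rho^yg^\rho(t,-y)=g(t,y)$, and the lemma follows by conditioning on $(X,Y)$.

\subsection{Multiple Corruptions of a Common Source}

From now on there are $N$ independent samples, and the $i$th consists of iid pairs $(X_{ij},\Yt_{ij})$, $1\le j\le n_i$. Given losses $g_1,\dots,g_N$ and weights $w\in\Delta^N$, the weighted empirical risk is
\[
\Ehat(f)=\sum_{i=1}^N\frac{w_i}{n_i}\sum_{j=1}^{n_i}g_i(f(X_{ij}),\Yt_{ij}).
\]
For noise rates $\rho_1,\dots,\rho_N$ as above, set
\[
\kappa_i=\frac{1+|\rho_i^+-\rho_i^-|}{1-\rho_i^+-\rho_i^-}.
\]
The main theorem concerns the clean risk $\sE_P(f)=\E_{(X,Y)\sim P}\,\ell(f(X),Y)$.

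\begin{thm}
\label{thm:common}
Let the $i$th sample be drawn from $P^{\rho_i}$, and let $g_i=\ell^{\rho_i}$. Fix $R>0$, $w\in\Delta^N$ and $0<\delta\le1$. With probability at least $1-\delta$,
\[
\sup_{f\in B}\big|\Ehat(f)-\sE_P(f)\big|\le 2KRL\,(1+\eta)\sqrt{\sum_{i=1}^N\frac{w_i^2\kappa_i^2}{n_i}}.
\]
For $\delta\le\frac14$, the right side is at most
\[
4KRL\sqrt{\sum_{i=1}^N\frac{w_i^2\kappa_i^2}{n_i}\cdot\frac{\log(2/\delta)}{2}}.
\]
\end{thm}

The last expression is the bound of \citet{sz19}, who also assume $R>\varphi(0)/(KL)$. As they observe, it is smallest when $w_i\propto n_i/\kappa_i^2$.

\subsection{Multiple Sources with Varying Class Priors}

Now let the clean distributions $P_1,\dots,P_N$ share the class-conditional distributions $P_+$ and $P_-$, and let $\pi_i=P_i(Y=1)\in(0,1)$. The target is the balanced error rate
\[
\sE_\pm(f)=\tfrac12\E_{X\sim P_+}\varphi(f(X))+\tfrac12\E_{X\sim P_-}\varphi(-f(X)).
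\]
For costs $\alpha=(\alpha^+,\alpha^-)$ write $\ell_\alpha(t,y)=\alpha^y\ell(t,y)$. With $\alpha_i=\big(\frac1{2\pi_i},\frac1{2(1-\pi_i)}\big)$, the risk of $\ell_{\alpha_i}$ under $P_i$ equals $\sE_\pm$.

\begin{thm}
\label{thm:priors}
Let the $i$th sample be drawn from $P_i^{\rho_i}$, and let $g_i=(\ell_{\alpha_i})^{\rho_i}$. Fix $R>0$ with $KRL\ge\varphi(0)$, $w\in\Delta^N$ and $0<\delta\le1$. With probability at least $1-\delta$,
\[
\sup_{f\in B}\big|\Ehat(f)-\sE_\pm(f)\big|\le KRL\,(1+\eta)\sqrt{\sum_{i=1}^N\frac{w_i^2\kappa_i^2}{n_i\min(\pi_i,1-\pi_i)^2}}.
\]
\end{thm}

For $\delta\le\frac14$ the leading factor is at most $2KRL\eta$. This is the constant in Theorem 3 of \citet{sz19}, which assumes $KRL>2\varphi(0)$.

\section{LEARNING FROM LABEL PROPORTIONS}
\label{sec:llp}

In the model of \citet{sz19}, the $i$th sample is a pair of bags with label proportions $0\le\gamma_i^-<\gamma_i^+\le1$. The label $\Yt$ records the bag and is uniform on $\{-1,1\}$. Given $\Yt=y$, the instance has law $\gamma_i^yP_++(1-\gamma_i^y)P_-$. Written out, their corrected loss is
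\begin{equation}
\label{eq:llp}
g_i(t,1)=\frac{(1-\gamma_i^-)\varphi(t)-\gamma_i^-\varphi(-t)}{\gamma_i^+-\gamma_i^-},\qquad
g_i(t,-1)=\frac{\gamma_i^+\varphi(-t)-(1-\gamma_i^+)\varphi(t)}{\gamma_i^+-\gamma_i^-}.
\end{equation}
Define
\[
\sigma^2=\sum_{i=1}^N\frac{w_i^2}{n_i(\gamma_i^+-\gamma_i^-)^2},\qquad
b_i=\varphi(0)\,\frac{1-\gamma_i^+-\gamma_i^-}{\gamma_i^+-\gamma_i^-},\qquad
T=\sum_{i=1}^N\frac{w_ib_i}{n_i}\sum_{j=1}^{n_i}\Yt_{ij}.
\]

\begin{thm}
\label{thm:llp}
Fix $R>0$, $w\in\Delta^N$ and $0<\delta\le1$. In this model, each of the following holds with probability at least $1-\delta$:
\begin{align}
\sup_{f\in B}\big|\Ehat(f)-T-\sE_\pm(f)\big|&\le 2KRL(1+\eta)\,\sigma,\label{eq:llpa}\\
\sup_{f\in B}\big|\Ehat(f)-\sE_\pm(f)\big|&\le \big[2KRL(1+\eta)+2\varphi(0)\eta\big]\sigma.\label{eq:llpb}
\end{align}
\end{thm}

Theorem 4 of \citet{sz19} states the bound $4KRL\eta\sigma$ for $\Ehat$, assuming $\delta\le\frac14$ and $KRL>\varphi(0)$. Inequality \eqref{eq:llpa} gives this bound for $\Ehat-T$. The shift $T$ does not depend on $f$, so it has no effect on the learned classifier, and it vanishes when paired bags have equal sizes. For $\Ehat$ itself, under the same assumptions, \eqref{eq:llpb} gives the constant $6$ in place of $4$, and gives $4$ once $\eta\ge KRL/(KRL-\varphi(0))$. In the remaining range we neither prove nor refute the constant $4$. Its original derivation rests on the inequality refuted in Proposition \ref{prop:counter}.

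\section{DISCUSSION}
\label{sec:disc}

When its cited results are written out, the standard proof treats the sample in four separate ways. It builds a Doob martingale, exchanges observations with a ghost sample, runs an induction over Rademacher signs, and computes the second moment of a random vector sum. The proof below makes one pass, and tracks one quantity that depends on the data alone. The ghost sample is replaced by the identity \eqref{eq:split}. There is no Rademacher process, so no comparison between such processes is needed. The mean of the full supremum is never estimated separately. The only result quoted, beyond the inequalities of Jensen and Markov, is Hoeffding's lemma, which the standard proof also needs inside McDiarmid's inequality.

The standard route does have the advantage of giving an intermediate bound for arbitrary function classes. Ours uses the geometry of the ball at every step.

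\section{PROOFS}
\label{sec:proofs}

The \emph{oscillation} of a loss $g$ is
\[
\osc(g)=\sup\big\{g(t,y)-g(t',y') \,:\, |t|,|t'|\le KR,\ \ y,y'\in\{-1,1\}\big\}.
\]
If $g$ is $\Lambda$-Lipschitz, then comparing $t$ and $t'$ with $0$ gives
\begin{equation}
\label{eq:osc}
\osc(g)\le 2KR\Lambda+|g(0,1)-g(0,-1)|.
\end{equation}

We use Hoeffding's lemma \citep{hoeffding63}: if a random variable $W$ lies in an interval of length $r$, then $\E e^{\lambda W}\le e^{\lambda\E W+\lambda^2r^2/8}$ for all real $\lambda$. (The second derivative of $\log\E e^{\lambda W}$ is the variance of a distribution on that interval, so it is at most $r^2/4$.)

All three bounds follow from the next theorem.

\begin{thm}
\label{thm:master}
Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent pairs in $\sX\times\{-1,1\}$. Let $g_j$ be an $L_j$-Lipschitz loss with $\osc(g_j)\le r_j$, and put $h_j(f)=g_j(f(X_j),Y_j)$. For $0<\delta\le1$, with probability at least $1-\delta$,
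\[
\sup_{f\in B}\Big|\sum_{j=1}^m\big(h_j(f)-\E h_j(f)\big)\Big|\le 2KR\sqrt{\sum_{j=1}^mL_j^2}+\eta\sqrt{\sum_{j=1}^mr_j^2}.
\]
\end{thm}

\begin{proof}
All suprema are over $B$. Let $D_j=\sum_{i\le j}(h_i-\E h_i)$ and $s_j=4K^2\sum_{i\le j}L_i^2$. For $u\in\sH$ define
\begin{equation}
\label{eq:V}
V_j(u)=\sup_f\big\{D_j(f)+\ip{f}{u}\big\}-R\sqrt{\|u\|^2+s_j}.
\end{equation}
Fix $\lambda>0$. We prove by induction on $j$ that
\begin{equation}
\label{eq:claim}
\E e^{\lambda V_j(u)}\le\exp\Big(\frac{\lambda^2}{8}\sum_{i\le j}r_i^2\Big)\qquad\text{for every }u\in\sH.
\end{equation}
The case $j=0$ holds because $\ip{f}{u}\le R\|u\|$ on $B$.

For $j\ge1$, fix $u$ and the first $j-1$ observations, and let $\E_j$ denote expectation over the $j$th. Put
\[
A(f)=D_{j-1}(f)+\ip{f}{u},\qquad v=2L_j\,k(\cdot,X_j).
\]
Since $A$ does not depend on the $j$th observation,
\begin{equation}
\label{eq:split}
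A+h_j-\E h_j=\tfrac12(A+2h_j)+\tfrac12\E_j(A-2h_j).
\end{equation}
For $f,f'\in B$, the Lipschitz and reproducing properties give
\begin{align}
(A+2h_j)(f)+(A-2h_j)(f')&\le A(f)+A(f')+|\ip{f-f'}{v}|\nonumber\\
&\le\sup\big(A+\ip{\cdot}{v}\big)+\sup\big(A-\ip{\cdot}{v}\big),\label{eq:swap}
\end{align}
where $f$ and $f'$ exchange roles in the last step if the inner product is negative. Using \eqref{eq:split} and then \eqref{eq:swap},
\begin{align*}
\E_j\sup\big(A+h_j-\E h_j\big)&\le\tfrac12\E_j\big[\sup(A+2h_j)+\sup(A-2h_j)\big]\\
&\le\tfrac12\E_j\big[\sup\big(D_{j-1}+\ip{\cdot}{u+v}\big)+\sup\big(D_{j-1}+\ip{\cdot}{u-v}\big)\big].
\end{align*}
By concavity of the square root, the parallelogram law, and $\|v\|\le2KL_j$,
\[
\tfrac12\sqrt{\|u+v\|^2+s_{j-1}}+\tfrac12\sqrt{\|u-v\|^2+s_{j-1}}\le\sqrt{\|u\|^2+\|v\|^2+s_{j-1}}\le\sqrt{\|u\|^2+s_j}.
\]
The last two displays together give
\begin{equation}
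\label{eq:step}
\E_jV_j(u)\le\tfrac12\E_j\big[V_{j-1}(u+v)+V_{j-1}(u-v)\big].
\end{equation}

Changing the $j$th observation changes each $h_j(f)$, and hence $V_j(u)$, by at most $r_j$. By Hoeffding's lemma, \eqref{eq:step} and Jensen's inequality,
\[
\E_je^{\lambda V_j(u)}\le e^{\lambda^2r_j^2/8}\,e^{\lambda\E_jV_j(u)}
\le e^{\lambda^2r_j^2/8}\cdot\tfrac12\E_j\big[e^{\lambda V_{j-1}(u+v)}+e^{\lambda V_{j-1}(u-v)}\big].
\]
Now integrate over the first $j-1$ observations. They are independent of $v$, so the induction hypothesis applies at $u+v$ and $u-v$ for each value of $v$. This proves \eqref{eq:claim}.

Let $r=(\sum_jr_j^2)^{1/2}$. We may assume $r>0$, since otherwise $D_m=0$. Markov's inequality and \eqref{eq:claim}, with $u=0$ and $\lambda=4\eta/r$, give
\[
\Pr\big(\sup D_m>R\sqrt{s_m}+\eta r\big)=\Pr\big(V_m(0)>\eta r\big)\le e^{-2\eta^2}=\delta/2.
\]
The same bound for the losses $-g_j$ completes the proof.
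\end{proof}

Return to the $N$ samples, and suppose that $g_i$ is $L_i$-Lipschitz with $\osc(g_i)\le r_i$. Give each observation in the $i$th sample the loss $(w_i/n_i)g_i$. By Theorem \ref{thm:master}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:weighted}
\sup_{f\in B}\big|\Ehat(f)-\E\,\Ehat(f)\big|\le 2KR\sqrt{\sum_{i=1}^N\frac{w_i^2L_i^2}{n_i}}+\eta\sqrt{\sum_{i=1}^N\frac{w_i^2r_i^2}{n_i}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:common}}

Lemma \ref{lem:unbiased} gives $\E\,\Ehat=\sE_P$. By \eqref{eq:corr}, the loss $\ell^{\rho_i}$ is $L\kappa_i$-Lipschitz, and $\ell^{\rho_i}(0,1)=\ell^{\rho_i}(0,-1)=\varphi(0)$. So \eqref{eq:osc} allows us to take $L_i=L\kappa_i$ and $r_i=2KRL_i$ in \eqref{eq:weighted}. \qed

\subsection{Proof of Theorem \ref{thm:priors}}

Lemma \ref{lem:unbiased} gives $\E\,\Ehat=\sE_\pm$. Let $a_i=\max(\alpha_i^+,\alpha_i^-)=1/(2\min(\pi_i,1-\pi_i))$. By \eqref{eq:corr}, $g_i$ is $L_i$-Lipschitz with $L_i=La_i\kappa_i$. In view of \eqref{eq:weighted}, it suffices to show that $\osc(g_i)\le2KRL_i$.

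Let $|t|,|t'|\le KR$. For equal labels, $|g_i(t,y)-g_i(t',y)|\le2KRL_i$ by the Lipschitz property. For opposite labels,
\[
g_i(t,1)-g_i(t',-1)=\frac{\alpha_i^+\big[(1-\rho_i^-)\varphi(t)+\rho_i^-\varphi(t')\big]-\alpha_i^-\big[\rho_i^+\varphi(-t)+(1-\rho_i^+)\varphi(-t')\big]}{1-\rho_i^+-\rho_i^-}.
\]
Each bracket is an average of values of $\varphi$ on $[-KR,KR]$, where $0\le\varphi\le\varphi(0)+KRL\le2KRL$. The numerator is therefore at most $2KRLa_i$ in absolute value, and the fraction at most $2KRL_i$. \qed

\subsection{Proof of Theorem \ref{thm:llp}}

From \eqref{eq:llp},
\[
\gamma_i^+g_i(t,1)+\gamma_i^-g_i(t,-1)=\varphi(t),\qquad
(1-\gamma_i^+)g_i(t,1)+(1-\gamma_i^-)g_i(t,-1)=\varphi(-t),
\]
so $\E\,\Ehat=\sE_\pm$. Also, $g_i$ is $L_i$-Lipschitz with $L_i=L/(\gamma_i^+-\gamma_i^-)$, and $g_i(0,y)=\varphi(0)+yb_i$ with $|b_i|\le\varphi(0)/(\gamma_i^+-\gamma_i^-)$. Thus \eqref{eq:osc} and \eqref{eq:weighted} give \eqref{eq:llpb}.

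The losses $g_i(t,y)-yb_i$ have the same Lipschitz constants, and the same means because $\E\Yt=0$. By \eqref{eq:osc} their oscillations are at most $2KRL_i$. Their weighted empirical risk is $\Ehat-T$, so \eqref{eq:weighted} gives \eqref{eq:llpa}. \qed

\subsection{The Original Master Theorem}

Theorem 10 of \citet{sz19} asserts \eqref{eq:weighted} for $g_i=(\ell_{\alpha_i})^{\rho_i}$, with arbitrary costs and clean distributions. There $L_i$ is the least Lipschitz constant of $g_i$, and $r_i$ is replaced by
\[
M_i=\max_yg_i(0,y)+KRL_i.
\]
The proof given there uses $M_i$ as a bound on the difference of two values of $g_i$. Whenever $\osc(g_i)\le M_i$, for example when $g_i\ge0$, the assertion is a special case of \eqref{eq:weighted}. In general, \eqref{eq:osc} shows that it holds with $2(\max_y|g_i(0,y)|+KRL_i)$ in place of $M_i$. Some correction is necessary.

\begin{prop}
\label{prop:counter}
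Inequality \eqref{eq:weighted} with $M_i$ in place of $r_i$ can fail with probability greater than $\delta$, even for $N=1$ and unit costs.
\end{prop}

\begin{proof}
Let $\sX$ be a single point, and take $k\equiv1$ and $K=R=1$, so that $f\equiv1$ belongs to $B$. Let $Y$ be uniform, $\rho^+=\rho^-=\frac13$, and $\varphi(t)=\max(0,-t)$. Then $\Yt$ is uniform and $g_1(t,y)=2\varphi(yt)-\varphi(-yt)$, so $L_1=M_1=2$. With $n_1=400$ and $\delta=2^{-400}$, the asserted bound is
\[
\frac{4}{20}+2\sqrt{\frac{401\log2}{800}}<1.4.
\]
On the other hand, $g_1(1,1)=-1$ and $g_1(1,-1)=2$, so the mean loss of $f\equiv1$ is $\frac12$. With probability $2\delta$ all $400$ noisy labels agree, and then the deviation at this $f$ is $\frac32$.
\end{proof}

\end{document}
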